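# Accurate Models Have Accurate Myerson-Taylor Explanations on Tree-like Markov Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation-based explainers evaluate a graph neural network on subgraphs that may not resemble its training data. The Myerson-Taylor interaction index evaluates only connected subgraphs, and it was suggested that this reduces the resulting out-of-distribution bias. We prove such a guarantee for two families of bounded-degree data distributions with positive local weights: Markov random molecules with a finite vocabulary of ring systems, and probabilistic dependency grammars. The index has no access to the distribution. Nevertheless, any test that flags at most a fraction $\eta$ of real graphs of each size flags at most a fraction $C\eta^\gamma$ of its queries, where $C$ and $\gamma>0$ depend only on the distribution. It follows that two $[0,1]$-valued black-box models whose mean absolute difference is at most $\eta$ at each size have close explanations. On inputs whose size is uniform between $n$ and $2n$, their second-order indices differ by at most $C\eta^\gamma\log(2n)$ per node in expected $\ell_1$ distance. The guarantee fails for the Shapley-Taylor index on the same data, and for the Myerson-Taylor index on grids and Barabási-Albert trees.

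## 1. Introduction

Game-theoretic explainers for graph neural networks (GNNs) delete nodes from the input and record how the prediction changes. Training constrains a model only on inputs that resemble the data. If the perturbed graphs are out-of-distribution (OOD), two models with the same test predictions can receive unrelated explanations, and an adversary who recognizes the perturbations can choose the explanation (Slack et al., 2020; Anders et al., 2020).

Bui et al. (2024) introduced the Myerson-Taylor index, which splits each perturbed graph into connected components and evaluates the model on each one. Their explainer, MAGE, searches the resulting interaction matrix for motifs. They characterized the index axiomatically and suggested that the restriction to connected subgraphs may mitigate OOD bias. Turning this suggestion into a theorem faces three difficulties.

*First*, a connected subgraph need not be a typical graph. Deletions change the frequencies of degrees and other local patterns, and a fixed change in frequency is easy to detect in a large graph.

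*Second*, the index is oblivious to the data. Existing remedies model the data distribution or retrain the network, whereas here one perturbation rule has to work for many distributions at once.

*Finally*, a black-box guarantee must hold against every test. Matching degree statistics or a scaling limit is not enough, because a model may react to any property of its input.

**Proposed work.** We prove the suggestion for *tree-like laws*, a class of distributions that idealizes molecules and parse trees. They have bounded degrees, bounded ring systems, and arbitrary positive local weights.

For every such law, events that are rare under the data are also rare among the Myerson queries, uniformly in the graph size (Theorem 4.3). Test risk therefore controls the index at every order (Theorem 4.4), provided that risk is measured at all sizes up to that of the input. In realizable classification with bounded VC dimension, polynomially many examples then suffice for MAGE to find motifs that are nearly optimal for the true labeling function. To our knowledge, this is the first guarantee of this kind for a node-deletion explainer on sparse graphs that needs no generative model, retraining, or assumption on the architecture.

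We also prove a converse: detectable queries can be used to corrupt the explanation (Proposition 5.1). This gives the three failures below, whose constructions use one independent random bit per node as a feature.

| Data law | Index | Risk at each size | Second-order error per node |
|---|---|---|---|
| Tree-like | Myerson-Taylor | $\le\eta$ | $\le C\eta^\gamma\log(2n)$, all models |
| Tree-like | Shapley-Taylor | $0$ | $\ge c$, some model |
| Percolation threshold in $(0,1)$, e.g. grids | Myerson-Taylor | $o(1)$ | $\ge c$, some model |
| Barabási-Albert trees | Myerson-Taylor | $\le 2^{3-n^{1/5}}$ | $\ge n^{-3}$, some model |

## 2. Related Work

**OOD bias in explanations.** Frye et al. (2021), Yeh et al. (2022), and Taufiq et al. (2023) modify the Shapley value to limit its dependence on off-manifold behavior. Their methods need conditional distributions, a density, or an estimate of the data manifold. Hooker et al. (2019) and Amara et al. (2023) evaluate explanations after retraining or fine-tuning on perturbed inputs. For GNNs, Chen et al. (2024) generate in-distribution proxy graphs, and Zheng et al. (2024) design fidelity measures with milder perturbations. Faber et al. (2021) observe that an accurate GNN need not share the ground-truth explanation. We give conditions under which it must approximately do so.

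**Cooperative game theory.** The index of Bui et al. (2024) combines the Myerson (1977) value with the Shapley-Taylor index (Sundararajan et al., 2020). Skibski et al. (2019) express the Myerson value as a sum over connected sets, and Lemma A.1 is the higher-order form of their formula. Chen et al. (2019), Tarkowski et al. (2020), Muschalik et al. (2025), and Heidari and Rabusseau (2026) compute or approximate such scores for a given model. Our question is whether the data determine the scores.

**Random trees and distribution shift.** Randomly cutting a uniform labeled tree leaves pieces that are again uniform given their sizes, a fact that underlies the fragmentation of Aldous and Pitman (1998). We prove an approximate version that tolerates local dependence and rings. The mechanism resembles the square-root law of steganography, by which about $\sqrt s$ changes can be hidden in a Markov source of length $s$ (Filler et al., 2009). We also use Boltzmann distributions (Duchon et al., 2004), the Drmota-Lalley-Woods theorem, and the standard transfer of risk through moments of a likelihood ratio (Mansour et al., 2009).

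## 3. Preliminaries

Graphs $G=(V,E)$ are finite and simple, and $|G|=|V|$. We identify a set of nodes $T$ with the subgraph it induces and write $\zeta(T)$ for its set of components. For a nonempty connected set $U$, let $b(U)$ be the number of nodes outside $U$ that are adjacent to $U$. A *model* is any isomorphism-invariant function from graphs, with their labels and features, to $[0,1]$. Its value on the empty graph is $0$.

**The interaction indices** are built from the differences $\delta_Sf(T)=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}f(T\cup S')$.

**Definition 3.1** (Sundararajan et al., 2020; Bui et al., 2024). The Shapley-Taylor index of order $k$ is $\Phi^k_S(f,G)=\delta_Sf(\emptyset)$ for $1\le|S|<k$, and
$$\Phi^k_S(f,G)=\frac{k}{|V|}\sum_{T\subseteq V\setminus S}\binom{|V|-1}{|T|}^{-1}\delta_Sf(T)\qquad\text{for }|S|=k.$$
The Myerson-Taylor index is $\Psi^k(f,G)=\Phi^k(f|_E,G)$, where $f|_E(T)=\sum_{U\in\zeta(T)}f(U)$.

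**The query distribution** describes the subgraphs on which the index depends.

**Definition 3.2** (Myerson query). Choose a node $v\in V$ and a number $q\in[0,1]$ uniformly and independently. Delete each node other than $v$ independently with probability $q$. The query $Q$ is the component of $v$ in what remains.

Equivalently, $Q$ is the component created at a uniformly chosen step when the nodes are inserted in random order. Lemma A.1 shows that the same distribution, weighted by a power of $1+b(Q)$, controls the index at every order.

**The data law** is a sequence $(\mu_j)_{j\ge1}$, where $\mu_j$ is a distribution on connected graphs with $j$ nodes. The letters $s$ and $n$ always denote powers of two. The distribution $\mathcal D_s$ chooses $j$ uniformly from $\{s,\dots,2s-1\}$ and then draws a graph from $\mu_j$. Unless stated otherwise, the input is $G\sim\mathcal D_n$ and $Q$ is a query in $G$. We define the risk at scale $s$ and the explanation error by
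$$R_s(h)=\mathbb E_{H\sim\mathcal D_s}h(H),\qquad \mathrm{Err}^k_n(f,g)=\mathbb E\,\frac{\|\Psi^k(f,G)-\Psi^k(g,G)\|_1}{|G|}.$$
The norm sums over all sets $S$ with $1\le|S|\le k$.

## 4. Explanations on Tree-like Data

### 4.1 Tree-like Laws

Each node has a label in a finite alphabet $\Sigma$, and the label determines a finite number of numbered *ports*, called its valence. An edge occupies one port at each end, and no port is used twice. Subgraphs inherit labels and ports. Models are free to ignore the ports.

A *ring system* of a graph is a component that remains after all bridges are deleted. It may be a single node. A *vocabulary* is a finite set of connected bridgeless graphs that contains all single nodes and is closed under taking connected bridgeless induced subgraphs.

**Definition 4.1** (Molecular law). Fix an alphabet in which some label has valence at least three, a vocabulary, a radius $r\ge1$, and a positive function $W$ on rooted balls of radius $r$. Let $\mathcal G$ be the class of connected graphs whose ring systems all belong to the vocabulary. The law $\mu_j$ gives each $G\in\mathcal G$ on the nodes $\{1,\dots,j\}$ probability proportional to
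$$w(G)=\prod_{v\in V}W\big(B_r(G,v)\big),$$
where $B_r(G,v)$ is the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$.

**Definition 4.2** (Grammar law). Every node has one parent port and $d\ge2$ child ports. The label of the top node is drawn from a distribution with full support. Each node with label $\sigma$ independently draws the contents of its child ports from a distribution $\xi_\sigma$ with full support on $(\Sigma\cup\{\text{empty}\})^d$. Let $w(G)$ be the probability of producing the finite tree $G$, and let $\mu_j$ be the law conditioned on having $j$ nodes.

A law of either kind is called *tree-like*. Each node may also carry a discrete or continuous feature, drawn independently from a distribution determined by its label. Since a model may use only the features, the labels can be latent.

### 4.2 In-Distribution Queries

**Theorem 4.3** (In-distribution queries). *For every tree-like law there are constants $C,c>0$ and $\gamma\in(0,1)$ with the following properties.*

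*(i) For all $s\le n$ and every model $h$,*
$$\mathbb E\Big[h(Q)\,e^{b(Q)/(2\sqrt s)}\,\mathbf 1\{s\le|Q|<2s\}\Big]\le C s^{-1/2}R_s(h)^\gamma. \tag{1}$$

*(ii) Let $s=1$ or $s\le cn$. If a set $A$ of graphs has $\mathcal D_{s'}(A)\le\eta$ for every power of two $s'\in[s,n]$, then*
$$\mathbb P\big(Q\in A\,\big|\,|Q|\ge s\big)\le C\eta^\gamma .$$

Full support alone would give a constant that grows exponentially with the query size. Part (ii) holds with the same constant even when we condition on queries that contain a fixed small fraction of the input.

The reason is a match between two scales. In a tree-like graph, a component of size $s$ is unlikely to survive unless $q=O(s^{-1/2})$, so it has only $O(\sqrt s)$ deleted neighbors. Each of them alters a bounded number of local patterns. The counts of these patterns in a real graph of size $s$ already fluctuate by about $\sqrt s$, which hides the deletions.

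**Theorem 4.4** (Risk controls explanations). *Fix a tree-like law and an order $k$, and let $\gamma$ be as in Theorem 4.3. There is a constant $C_k$ such that for all $n$ and all models $f,g$,*
$$\mathrm{Err}^k_n(f,g)\le C_k\sum_{s=1,2,4,\dots,n}s^{k/2-1}R_s(|f-g|)^\gamma. \tag{2}$$
*In particular, if $R_s(|f-g|)\le\eta$ for all $s\le n$, the error is $O(\eta^\gamma)$ for $k=1$, $O(\eta^\gamma\log(2n))$ for $k=2$, and $O(\eta^\gamma n^{k/2-1})$ for $k\ge3$.*

The proofs are in Appendix A. Taking $g$ to be the true labeling function gives a generalization bound for explanations. Taking $f$ to be an adversarial modification of $g$ shows that a substantial change in the explanation requires a change in the predictions on real graphs of some size.

### 4.3 Motif Search

MAGE chooses disjoint connected sets $\mathbf S=(S_1,\dots,S_m)$ with at most $M$ nodes in total to maximize
$$J_f(\mathbf S)=\sum_{l=1}^m\Big|\sum_{S\subseteq S_l,\ 1\le|S|\le2}\varphi_\tau\big(\Psi^2_S(f,G)\big)\Big|,$$
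where $\varphi_\tau(x)=\tau\max(x,0)+(1-\tau)\min(x,0)$ and $\tau\in[0,1]$. Let $\overline{\mathcal D}_n$ be the uniform mixture of $\mathcal D_1,\mathcal D_2,\mathcal D_4,\dots,\mathcal D_n$, and let $\overline R$ be the mean of $|f-g|$ under $\overline{\mathcal D}_n$.

**Corollary 4.5.** *Fix a tree-like law. For all models $f,g$ and all $m,M,\tau$, any maximizer $\widehat{\mathbf S}$ of $J_f$ satisfies*
$$\mathbb E\Big[\max_{\mathbf S}J_g(\mathbf S)-J_g(\widehat{\mathbf S})\Big]\le Cn\log(2n)\,\overline R^{\,\gamma}.$$

### 4.4 Complexity Analysis

Suppose that $g$ belongs to a class of binary classifiers of VC dimension $d_{\rm VC}\ge1$. Draw $N\ge2$ independent graphs from $\overline{\mathcal D}_n$, label them by $g$, and let $f$ be any member of the class that fits the labels. Then $\mathbb E\overline R=O(d_{\rm VC}\log N/N)$ (Blumer et al., 1989). By Corollary 4.5 and Jensen's inequality,
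$$N=\widetilde O\big(d_{\rm VC}\,(n/\varepsilon)^{1/\gamma}\big)$$
examples suffice for the motifs found for $f$ to be within $\varepsilon$ of optimal for $g$ in expectation. The learner never sees a perturbed graph.

## 5. Role of the Assumptions

In this section every node also carries an independent uniform sign $\epsilon_v\in\{-1,1\}$, which Theorem 4.4 permits. For a set $A$ of graphs with at least two nodes, defined without reference to the signs, let
$$f_A(H)=\mathbf 1\{H\in A\}\cdot\tfrac12\Big(1-\cos\Big(|H|^{-1/2}\sum_{v\in H}\epsilon_v\Big)\Big).$$
This model agrees with the zero model outside $A$.

**Proposition 5.1** (Converse). *For every data law,*
$$\mathrm{Err}^2_n(f_A,0)\ge\tfrac15\,\mathbb E\big[q\,\mathbf 1\{Q\in A\}\big].$$
*The same holds for the Shapley-Taylor index if $Q$ is replaced by the set of all undeleted nodes.*

Let $\kappa_p(G)$ be the expected fraction of nodes in the largest component when each node is kept independently with probability $p$. We say that a data law has *percolation threshold* $p_c$ if the following hold for $G_j\sim\mu_j$ as $j\to\infty$:

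- For $p<p_c$, $\kappa_p(G_j)\to0$ in probability.
- For $p>p_c$, there is $\theta_p>0$ with $\mathbb P(\kappa_p(G_j)\ge\theta_p)\to1$.

Near-square pieces of the pixel grid have $p_c\in(0,1)$ (Grimmett, 1999). A Barabási-Albert tree starts from an edge and attaches each new node to an old one chosen proportionally to its degree.

**Theorem 5.2.** *In each case below there are $c>0$ and models $f_n$ such that, for large $n$, the stated bounds hold with $\eta_n=\sup_j\mathbb E_{\mu_j}f_n$.*

*(i) For a tree-like law, $\eta_n=0$ and $\mathbb E\,[\|\Phi^2(f_n,G)\|_1/|G|]\ge c$.*

*(ii) For any law with percolation threshold in $(0,1)$, $\eta_n\to0$, $f_n$ vanishes on graphs with fewer than $cn$ nodes, and $\mathrm{Err}^2_n(f_n,0)\ge c$.*

*(iii) For Barabási-Albert trees, $\eta_n\le2^{3-n^{1/5}}$ and $\mathrm{Err}^2_n(f_n,0)\ge n^{-3}$.*

Each case rules out a bound of the form (2) with $k=2$, for every $\gamma>0$. In case (iii) every tree has positive probability, so connectedness and full support together are not enough. Even among tree-like laws, the exponent cannot be made universal.

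**Proposition 5.3.** *For every $\gamma>0$ there is a molecular law for which Theorem 4.3(ii) fails with exponent $\gamma$, whatever the constant $C$.*

The proofs are in Appendix B.

## 6. Conclusion

On tree-like laws, the Myerson-Taylor index stays in-distribution without knowing the distribution, so predictive accuracy at all sizes implies accuracy of the explanation. The Shapley-Taylor index lacks this property on the same data. The restriction to connected subgraphs does not provide it on grids or preferential attachment trees.

**Limitation and future work.** The exponent $\gamma$ depends on the law and can be small, and we have not measured it on real datasets. The bound needs accuracy on small graphs, because the index evaluates them. If training covers only sizes from $s_0$ upward, (2) still applies after setting both models to zero below $s_0$, but this changes the index. Our proof does not cover unbounded ring systems, unbounded degrees, or grammars with mandatory dependents. It is open whether the result extends to outerplanar and series-parallel graphs.

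## Impact Statement

These results identify distributions under which a graph explanation resists manipulation, and others under which it does not. An audit that relies on them should check the distributional assumptions, including accuracy on small inputs.

## References

Aldous, D. and Pitman, J. The standard additive coalescent. *Annals of Probability*, 1998.

Amara, K., El-Assady, M., and Ying, R. GInX-Eval: Towards in-distribution evaluation of graph neural network explanations. arXiv:2309.16223, 2023.

Anders, C., Pasliev, P., Dombrowski, A.-K., Müller, K.-R., and Kessel, P. Fairwashing explanations with off-manifold detergent. *ICML*, 2020.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 1989.

Bui, N., Nguyen, H. T., Nguyen, V. A., and Ying, R. Explaining graph neural networks via structure-aware interaction index. *ICML*, 2024.

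Chen, J., Song, L., Wainwright, M., and Jordan, M. L-Shapley and C-Shapley: Efficient model interpretation for structured data. *ICLR*, 2019.

Chen, Z. et al. Generating in-distribution proxy graphs for explaining graph neural networks. *ICML*, 2024.

Drmota, M. Systems of functional equations. *Random Structures & Algorithms*, 1997.

Duchon, P., Flajolet, P., Louchard, G., and Schaeffer, G. Boltzmann samplers for the random generation of combinatorial structures. *Combinatorics, Probability and Computing*, 2004.

Faber, L., Moghaddam, A. K., and Wattenhofer, R. When comparing to ground truth is wrong: On evaluating GNN explanation methods. *KDD*, 2021.

Filler, T., Ker, A., and Fridrich, J. The square root law of steganographic capacity for Markov covers. *SPIE Media Forensics and Security*, 2009.

Flajolet, P. and Sedgewick, R. *Analytic Combinatorics*. Cambridge University Press, 2009.

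Frye, C. et al. Shapley explainability on the data manifold. *ICLR*, 2021.

Grimmett, G. *Percolation*, second edition. Springer, 1999.

Heidari, F. and Rabusseau, G. TN-SHAP-G: Graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540, 2026.

Hooker, S., Erhan, D., Kindermans, P.-J., and Kim, B. A benchmark for interpretability methods in deep neural networks. *NeurIPS*, 2019.

Mansour, Y., Mohri, M., and Rostamizadeh, A. Multiple source adaptation and the Rényi divergence. *UAI*, 2009.

Muschalik, M. et al. Exact computation of any-order Shapley interactions for graph neural networks. *ICLR*, 2025.

Myerson, R. Graphs and cooperation in games. *Mathematics of Operations Research*, 1977.

Skibski, O., Rahwan, T., Michalak, T., and Wooldridge, M. Enumerating connected subgraphs and computing the Myerson and Shapley values in graph-restricted games. *ACM TIST*, 2019.

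Slack, D., Hilgard, S., Jia, E., Singh, S., and Lakkaraju, H. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. *AIES*, 2020.

Sundararajan, M., Dhamdhere, K., and Agarwal, A. The Shapley Taylor interaction index. *ICML*, 2020.

Tarkowski, M., Matejczyk, S., Michalak, T., and Wooldridge, M. Monte Carlo techniques for approximating the Myerson value. arXiv:2001.00065, 2020.

Taufiq, M. F., Blöbaum, P., and Minorics, L. Manifold restricted interventional Shapley values. *AISTATS*, 2023.

Yeh, C.-K., Lee, K.-Y., Liu, F., and Ravikumar, P. Threading the needle of on and off-manifold value functions for Shapley explanations. *AISTATS*, 2022.

Zheng, X. et al. Towards robust fidelity for evaluating explainability of graph neural networks. *ICLR*, 2024.

## Appendix A. Proofs

Positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the data law and may change from line to line. We write $p=1-q$. Replacing $h$ by its mean over the node features changes neither side of (1), so we ignore features when proving Theorem 4.3.

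### A.1 From the index to the queries

**Lemma A.1.** *For a connected set $U$, write $u=|U|$ and $b=b(U)$. For every real-valued $f$ and every $S$ with $|S|=k$,*
$$\Psi^k_S(f,G)=\sum_U f(U)\,(-1)^{k-i}\,k\,\frac{(u-i)!\,(b+i-1)!}{(u+b)!},\qquad i=|S\cap U|, \tag{3}$$
*where the sum is over the connected sets $U$ such that every node of $S$ lies in $U$ or is adjacent to it. If $G$ has maximum degree at most $\Delta$, then*
$$\|\Psi^k(f,G)\|_1\le C_{k,\Delta}\,|G|\;\mathbb E\big[|f(Q)|\,(1+b(Q))^{k-1}\,\big|\,G\big]. \tag{4}$$

*Proof.* We have $f|_E=\sum_Uf(U)e_U$, where $e_U(T)$ indicates that $T$ contains $U$ and none of its outside neighbors. By the Beta integral,
$$\Psi^k_S=k\int_0^1q^{k-1}\,\mathbb E\,\delta_Sf|_E(T)\,dq,$$
where $T$ contains each node of $V\setminus S$ independently with probability $p$. The mean of $\delta_Se_U(T)$ is $(-1)^{k-i}p^{u-i}q^{b-k+i}$ for the sets $U$ in (3), and zero for all others. Integration gives (3). Similarly,
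$$\mathbb P(Q=U\mid G)=\frac{u}{|G|}\int_0^1p^{u-1}q^b\,dq=\frac1{|G|}\binom{u+b}{b}^{-1}. \tag{5}$$

For fixed $U$ and $i$ there are $\binom ui\binom b{k-i}$ sets $S$. Since $b(b-1)\cdots(b-k+i+1)\le(b+i)\cdots(b+k-1)$, the absolute coefficients of $f(U)$ at order $k$ sum to at most
$$\sum_{i=0}^k\frac{k}{i!(k-i)!}\cdot\frac{u!\,(b+k-1)!}{(u+b)!}\le2^k(1+b)^{k-1}\binom{u+b}b^{-1}.$$

For $|S|<k$, the coefficient $\delta_Se_U(\emptyset)$ is $\pm1$ if $S$ consists of $U$ and some of its neighbors, and is zero otherwise. These terms require $u<k$, hence $b\le\Delta k$, and they contribute at most $2^b\le C_{k,\Delta}\binom{u+b}b^{-1}$. Now (4) follows from (5). ∎

### A.2 The size of a surviving component

We consider rooted graphs up to isomorphism. For a molecular law the root may be any node, and for a grammar law it is the top node. Because of the ports, a connected rooted graph embeds in another in at most one root-preserving way. In particular, it has no nontrivial automorphism. Thus $\mu_j$, with a uniform root in the molecular case, gives each rooted graph of size $j$ probability proportional to $w$.

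We use the following result (Drmota, 1997; Flajolet and Sedgewick, 2009, Theorem VII.6).

**Drmota-Lalley-Woods theorem.** *Let $y=F(x,y)$ be a finite polynomial system with nonnegative coefficients, in which every monomial is divisible by $x$ and some monomial has degree at least two in $y$. Suppose that its dependency digraph is strongly connected and that each component $y_\alpha(x)$ of its power series solution has eventually positive coefficients. Then there are $\rho\in(0,\infty)$ and $c_\alpha>0$ such that $[x^j]y_\alpha(x)\sim c_\alpha\rho^{-j}j^{-3/2}$.*

**Proposition A.2.** *For a tree-like law there is $\rho>0$ such that $\beta(G)\propto w(G)\rho^{|G|}$ defines a probability distribution on rooted graphs, with*
$$\beta(|G|=j)\asymp j^{-3/2}\qquad(j\ge1). \tag{6}$$
*Under $\mathbb P_q$, draw $G\sim\beta$, delete each nonroot node independently with probability $q$, and let $K$ be the component of the root. Then*
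$$\mathbb P_q(|K|\ge j)\le Cj^{-1/2}e^{-cq^2j}\qquad(j\ge1,\ 0\le q\le1). \tag{7}$$

*Proof.* **Step 1: a polynomial system.** Consider a molecular law. A *planted graph* is a graph in $\mathcal G$ with a distinguished free port, rooted at the node that holds this port. Its *type* is its ball of radius $2r$ around the root, together with that port. There are finitely many types. A *branch* of a rooted graph is the planted graph on the far side of a bridge.

A planted graph $P$ decomposes uniquely into the ring system $Y$ of its root and the branches $P_1,P_2,\dots$ attached to $Y$. Its *rule* records $Y$, the distinguished port, the ports used by the branches, and their types. The rule determines the type of $P$. It also determines $w(P)/\prod_iw(P_i)$: the factors of nodes at depth at least $r$ in a branch cancel, and the other factors involve only depths below $2r$. Therefore the series
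$$y_\alpha(x)=\sum_{P\text{ of type }\alpha}w(P)x^{|P|}$$
satisfy a polynomial system, with one positive multiple of $x^{|Y|}\prod_iy_{\alpha_i}$ for each rule.

Call a type *essential* if infinitely many planted graphs have it. The other series are polynomials, and we substitute them to obtain a system $y=F(x,y)$ on the essential types. A planted graph with an essential branch is itself essential, since that branch can be replaced by any other of the same type.

Degrees and ring systems are bounded. Hence a large planted graph of essential type $\alpha$ has a bridge at distance more than $2r$ from its root. Replacing the branch behind this bridge by any planted graph preserves the type $\alpha$. Inserting a graph of another essential type shows strong connectivity. Inserting paths shows that the coefficients of $y_\alpha$ are eventually positive. A node of valence at least three with two essential branches gives a nonlinear monomial. The Drmota-Lalley-Woods theorem therefore applies.

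For a grammar law, the types are the labels, all of them are essential, and the system is $y_\sigma=x\sum_{\mathbf c}\xi_\sigma(\mathbf c)\prod_iy_{c_i}$ with $y_{\rm empty}=1$. Full support and $d\ge2$ give the same hypotheses.

In both cases, the series of rooted graphs is a polynomial in $x$ and the essential $y_\alpha$. It has nonnegative coefficients and depends on some $y_\alpha$. A convolution of sequences that are $O(j^{-3/2})$ is again $O(j^{-3/2})$, and graphs of every size exist. This proves (6).

**Step 2: a branching process.** Under $\beta$, branches are conditionally independent given their types. A branch of type $\alpha$ equals $P$ with probability $w(P)\rho^{|P|}/y_\alpha(\rho)$, where for grammars the factor for the top label is omitted. The essential branches thus form a multitype branching process with bounded offspring and irreducible mean matrix
$$\mathbf M_{\alpha\alpha'}=\frac{y_{\alpha'}(\rho)}{y_\alpha(\rho)}\,\frac{\partial F_\alpha}{\partial y_{\alpha'}}(\rho,y(\rho)).$$
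For $0<x<\rho$, differentiating the system gives $\partial_yF\cdot y'(x)\le y'(x)$ with $y'(x)>0$. Hence $\partial_yF$ has spectral radius at most one. Letting $x\uparrow\rho$ and applying the Perron-Frobenius theorem, we obtain a positive vector $\phi$ with $\mathbf M\phi\le\phi$.

**Step 3: deletion.** Call an essential branch *alive* if neither its root nor the root of any branch containing it is deleted. Let $N$ be the number of alive branches. Every node of $K$ lies in the root ring system of $G$ or of an alive branch, or in an inessential branch attached to one of these. Hence $|K|\le C_0(N+1)$ for a constant $C_0$.

After revealing the rule at the root of $G$, process the alive branches one at a time. Each step reveals the rule of one branch and whether the roots of its essential children are deleted. Let $X_i$ be the sum of $\phi$ over the discovered but unprocessed alive branches after $i$ steps. Then $X_0\le C$ and $X_N=0$. The increments are bounded, and processing a branch of type $\alpha$ gives conditional mean $p(\mathbf M\phi)_\alpha-\phi_\alpha\le-q\min\phi$.

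By Hoeffding's lemma there are $c',c>0$ such that $\exp(c'qX_i+cq^2i)$, stopped at $N$, is a supermartingale. Consequently $\mathbb E_qe^{cq^2N}\le1+Cq$. For $q^2i\ge1$, Markov's inequality gives
$$\mathbb P_q(N\ge i)\le\frac{Cq}{e^{cq^2i}-1}\le Ci^{-1/2}e^{-cq^2i/2}.$$
Taking $i=j/(2C_0)$ proves (7) when $q^2j\ge2C_0$. In the remaining range, (7) follows from $|K|\le|G|$ and (6). ∎

### A.3 The likelihood ratio

Fix a rooted graph $H$ in the support of $\beta$. An *extension* of $H$ is a graph $G$ in the support that contains $H$ as an induced subgraph with the same root. Write $b_G$ for the number of outside neighbors of $H$ in $G$, and define
$$Z_H(t)=\sum_{G\text{ extends }H}\frac{\beta(G)}{\beta(H)}\,t^{b_G},\qquad L_q(H)=(1-q)^{|H|-1}Z_H(q).$$
Then $Z_H$ is a polynomial with nonnegative coefficients and $Z_H(0)=1$. The support is closed under taking connected induced subgraphs, and
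$$\mathbb P_q(K=H)=\beta(H)L_q(H). \tag{8}$$

**Proposition A.3.** *For each $H$ there is $\lambda_H\in[0,C|H|]$ such that*
$$\Big|\frac{Z_H'(t)}{Z_H(t)}-\lambda_H\Big|\le Ct|H|\qquad(0\le t\le2).$$

*Proof.* For a grammar law, an extension fills the empty child ports of each node separately. Hence $Z_H$ is a product of $|H|$ polynomials from a fixed finite list, each with nonnegative coefficients and constant term one. Their logarithmic derivatives are bounded and Lipschitz on $[0,2]$, which proves the claim.

Now consider a molecular law, and let $\ell$ be the largest size in the vocabulary.

**Step 1: attachments.** An *attachment* $D$ is a connected graph together with edges joining it to $H$, such that $H+D$ is an extension. Its *anchors* are its neighbors in $H$, and $b_D\ge1$ is the number of its nodes adjacent to $H$. An extension $G$ is described by a set of distinct attachments, one for each component of $G\setminus H$. Removing one of them gives another extension, and $b_G=\sum_Db_D$.

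Any two joining edges of $D$, together with a path in $H$ and a path in $D$, form a cycle. This cycle has at most $\ell$ nodes. So the ends of the joining edges are within distance $\ell$ of one another on each side, and there are at most $C$ such edges. In particular $b_D\le C$. Moreover, an attachment with a given anchor is specified by a rooted graph and one of at most $C$ choices of joining edges.

Put $\omega(D)=w(D)\rho^{|D|}$, where $D$ is weighted as a graph on its own. By (6),
$$\sum_{D\text{ anchored at }v,\ |D|=j}\omega(D)\le Cj^{-3/2}\qquad(v\in H). \tag{9}$$

Cutting the joining edges changes at most $C$ factors of $w$. Hence $\beta(G)\le C\omega(D)\beta(G-D)$ whenever $D$ is present in $G$. For $0<t\le2$, let $\pi_t$ be the distribution on extensions proportional to $\beta(G)t^{b_G}$. Removing a specified attachment is injective, so for $D\ne D'$,
$$\pi_t(D\text{ present})\le Ct\,\omega(D),\qquad \pi_t(D,D'\text{ present})\le Ct^2\omega(D)\omega(D'). \tag{10}$$

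**Step 2: distant attachments do not interact.** Call two attachments *near* if they have anchors within distance $2r+2\ell$ in $H$. By (9), the attachments near a given $D$ have total $\omega$-weight at most $C$. We claim that if an extension $G$ has no attachment near $D$, then $G+D$ is an extension and
$$\frac{\beta(G+D)}{\beta(G)}=\frac{\beta(H+D)}{\beta(H)}=:\lambda(D)\le C\omega(D). \tag{11}$$

The ports needed by $D$ are free in $G$. A shortest path in $G+D$ from $D$ to $G\setminus H$ has its interior in $H$, so its length exceeds $2r+2\ell$. No ball of radius $r$ meets both sets. Comparing factors node by node gives $w(G+D)w(H)=w(G)w(H+D)$.

It remains to check the ring systems. Extend a spanning tree of $H$ to spanning trees of $G$ and of $H+D$. Their union is a spanning tree of $G+D$, and each of its fundamental cycles lies in $G$ or in $H+D$. Hence each ring system of $G+D$ is a union of overlapping ring systems of these two graphs.

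Suppose that a ring system $Y$ of $G$ meets a ring system $Y'$ of $H+D$. Their union is connected and has fewer than $2\ell$ nodes, so it misses $D$ or misses $G\setminus H$. In the first case $Y'\subseteq Y$, and in the second $Y\subseteq Y'$. Thus every ring system of $G+D$ is a ring system of $G$ or of $H+D$, and it belongs to the vocabulary. This proves the claim.

**Step 3: expansion.** Split the event that $D$ is present according to whether another attachment near $D$ is present. By (10) and (11),
$$\begin{aligned}\pi_t(D\text{ present})&=\lambda(D)t^{b_D}\,\pi_t(\text{no attachment near }D)+O(t^2\omega(D))\\&=\lambda(D)t^{b_D}+O(t^2\omega(D)).\end{aligned}$$
By (9), $\sum_D\omega(D)\le C|H|$. Therefore
$$t\,\frac{Z_H'(t)}{Z_H(t)}=\sum_Db_D\,\pi_t(D\text{ present})=t\sum_{D:\,b_D=1}\lambda(D)+O(t^2|H|).$$
Take $\lambda_H$ to be the last sum and divide by $t$. The case $t=0$ follows by continuity. ∎

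### A.4 From the root component to the query

**Proposition A.4.** *For $h\ge0$, $1\le z\le2$, and $0<q\le1$,*
$$\mathbb E\big[h(Q)z^{b(Q)}\,\big|\,q\big]\le C\big(n^{-1/2}+q\big)\sum_H|H|\,h(H)\,\beta(H)\,p^{|H|-1}Z_H(zq).$$

*Proof.* Put $t=zq$. By (6), as distributions on rooted graphs,
$$\mathcal D_n(G)\le C\sqrt n\,\beta(G)\,\mathbf 1\{n\le|G|<2n\}. \tag{12}$$

For a molecular law, take the node $v$ of Definition 3.2 as the root. By (12), the left side of the claim is at most
$$C\sqrt n\sum_Hh(H)\beta(H)p^{|H|-1}Z_H(t)\,\pi_t(|G|\ge n),$$
where $\pi_t$ is the distribution on extensions of $H$ defined above. Every extension satisfies
$$\mathbf 1\{|G|\ge n\}\le\frac{|H|}n+\sum_{D\text{ present}}\min\Big(1,\frac{|D|}n\Big).$$
By (9) and (10), $\pi_t(|G|\ge n)\le|H|/n+Ct|H|n^{-1/2}$, which proves the claim.

For a grammar law, let $G_v$ be the subtree consisting of $v$ and its descendants. For a tree $T$, put $\Lambda(T)=\sum_U|U|h(U)p^{|U|-1}t^{b(U)}$, summing over the connected sets of $T$ that contain its top node. The sum over $H$ in the claim equals $\mathbb E_\beta\Lambda$. A connected set whose top node is not the top of $G$ has one additional outside neighbor, its parent. Grouping the connected sets by their top node gives
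$$\mathbb E\big[h(Q)z^{b(Q)}\,\big|\,G,q\big]=\frac1{|G|}\Big(\Lambda(G)+t\sum_{v\ne\text{top}}\Lambda(G_v)\Big).$$

By (12), the first term contributes at most $Cn^{-1/2}\mathbb E_\beta\Lambda$. For the second, let $G'$ be $G$ with the strict descendants of $v$ removed. The triple $(G',v,G_v)$ determines $(G,v)$, and full support gives $\beta(G)\le C\beta(G')\beta(G_v)$. Its contribution is therefore at most
$$Ctn^{-1/2}\,\mathbb E_\beta\Lambda\sum_{|G'|<2n}|G'|\beta(G')\le Ct\,\mathbb E_\beta\Lambda,$$
where the last step uses (6). ∎

### A.5 The main theorems

*Proof of Theorem 4.3.* Fix $s\le n$, and let $\sum'$ denote summation over rooted graphs $H$ with $s\le|H|<2s$. By (7) and (8), there is $c_1>0$ with
$${\sum}'\beta(H)L_q(H)\le Cs^{-1/2}e^{-c_1q^2s}. \tag{13}$$

Integrating Proposition A.3 gives $\log Z_H(t)=\lambda_Ht+O(t^2|H|)$. For $q\le1/4$ we also have $(1-q)^2\le e^{2q^2}(1-2q)$. Hence
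$$L_q(H)^2\le e^{Cq^2s}L_{2q}(H).$$
For $q>1/4$ we use instead $L_q(H)\le Z_H(1)\le e^{Cs}$. Applying (13) at $2q$ in the first case and (6) in the second, we obtain $C_1>0$ such that for all $q$,
$${\sum}'\beta(H)L_q(H)^2\le Cs^{-1/2}e^{C_1q^2s}. \tag{14}$$

Let $I(q)=\sum'\beta(H)h(H)L_q(H)$. By (6), $\sum'\beta(H)h(H)\le Cs^{-1/2}R_s(h)$. Since $h^2\le h$, the Cauchy-Schwarz inequality and (14) give
$$I(q)\le Cs^{-1/2}R_s(h)^{1/2}e^{C_1q^2s/2}.$$
Since $h\le1$, (13) also bounds $I(q)$. Take the geometric mean of these two bounds with weights $2\gamma$ and $1-2\gamma$, where $2\gamma=c_1/(C_1+2c_1)$. The result is
$$I(q)\le Cs^{-1/2}R_s(h)^\gamma e^{-c_1q^2s/2}. \tag{15}$$

Now set $z=1+s^{-1/2}$, so that $z\ge e^{1/(2\sqrt s)}$. Proposition A.3 gives $Z_H'/Z_H\le C|H|$ on $[0,2]$, and hence $Z_H(zq)\le e^{Cq\sqrt s}Z_H(q)$ for $|H|<2s$. Apply Proposition A.4 to $h$ restricted to sizes in $[s,2s)$. Using $s\le n$ and (15), the left side of (1) is at most
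$$CR_s(h)^\gamma\int_0^1(1+q\sqrt s)\,e^{Cq\sqrt s-c_1q^2s/2}\,dq\le Cs^{-1/2}R_s(h)^\gamma.$$
This proves (i).

For (ii), summing (1) with $h=\mathbf 1_A$ over the scales from $s$ to $n$ gives $\mathbb P(Q\in A,\ |Q|\ge s)\le Cs^{-1/2}\eta^\gamma$. This settles the case $s=1$. For the other case, Proposition A.4 with $z=1$, followed by (8) and (7), gives
$$\mathbb P(|Q|<s\mid q)\le C(n^{-1/2}+q)\sum_{j<s}\mathbb P_q(|K|\ge j)\le C(n^{-1/2}+q)\sqrt s.$$
For a small constant $\delta>0$, this is at most $1/2$ whenever $s\le\delta^2n$ and $q\le\delta s^{-1/2}$. Therefore $\mathbb P(|Q|\ge s)\ge\delta s^{-1/2}/2$, and (ii) follows with $c=\delta^2$. ∎

*Proof of Theorem 4.4.* By linearity, apply (4) to $f-g$. Split the expectation according to the power of two $s\le n$ with $s\le|Q|<2s$. We have $(1+b)^{k-1}\le C_ks^{(k-1)/2}e^{b/(2\sqrt s)}$ for all $b\ge0$. By (1) with $h=|f-g|$, scale $s$ contributes at most $C_ks^{k/2-1}R_s(h)^\gamma$. ∎

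*Proof of Corollary 4.5.* The function $\varphi_\tau$ is 1-Lipschitz and the motifs are disjoint. Hence $|J_f(\mathbf S)-J_g(\mathbf S)|\le\|\Psi^2(f,G)-\Psi^2(g,G)\|_1$ for every feasible $\mathbf S$. The loss of $\widehat{\mathbf S}$ is at most twice this norm, so its mean is at most $4n\,\mathrm{Err}^2_n(f,g)$. Apply (2) and the concavity of $x^\gamma$. ∎

## Appendix B. Proofs for Section 5

*Proof of Proposition 5.1.* Fix $G$ and average over the signs. For distinct nodes $v,v'$, the mean of $\epsilon_v\epsilon_{v'}f_A(U)$ vanishes unless $U\in A$ and $v,v'\in U$. In that case, with $u=|U|\ge2$, it equals
$$\tfrac12\sin^2(u^{-1/2})\cos^{u-2}(u^{-1/2})\ge\frac1{5u}.$$
Here we used $\sin x\ge\frac{11}{12}x$ for $0\le x\le2^{-1/2}$ and $(1-\frac1{2u})^u\ge\frac12$.

By (3), each of the $\binom u2$ pairs in $U$ gives $f_A(U)$ the coefficient $2(u-2)!(b+1)!/(u+b)!$. Therefore
$$\mathbb E_\epsilon\|\Psi^2(f_A,G)\|_1\ge\sum_{\{v,v'\}}\mathbb E_\epsilon\big[\epsilon_v\epsilon_{v'}\Psi^2_{vv'}\big]\ge\frac15\sum_{U\in A}\frac{(u-1)!\,(b+1)!}{(u+b)!},$$
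where $U$ ranges over connected sets of $G$. As in (5),
$$|G|\,\mathbb E\big[q\mathbf 1\{Q\in A\}\,\big|\,G\big]=\sum_{U\in A}\frac{u!\,(b+1)!}{(u+b+1)!},$$
and each term here is at most the corresponding term of the previous sum.

For the Shapley-Taylor index, the same computation applies with connectivity taken in the complete graph on $V$. Then $U$ ranges over all nonempty sets and $b=|G|-u$. ∎

*Proof of Theorem 5.2.* In each case we choose a set $A$, put $f_n=f_A$, and apply Proposition 5.1. Note that $\eta_n\le\sup_j\mu_j(A)$.

(i) Let $A$ be the set of disconnected graphs, so that $\eta_n=0$. Every large graph in the support has a bridge and hence a cut node. Fix a cut node and two nodes that it separates. Given $q$, the cut node is deleted and the other two are kept with probability at least $\frac23qp^2$. The undeleted set is then disconnected. Thus the error is at least $\frac2{15}\int_0^1q^2p^2\,dq>0$.

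(ii) Choose $p_c<p_1<p_2<1$ with $p_1p_2<p_c$. Put $\theta=\theta_{p_1}$ and
$$A=\{H:\ |H|\ge\theta n/2,\ \kappa_{p_1}(H)<\theta\}.$$
Then $\sup_j\mu_j(A)\to0$.

Condition on $p\in[p_1,p_2]$. With probability $1-o(1)$, the input has $\kappa_p(G)\ge\theta$. For such an input, a uniform node lies in a surviving component of at least $\theta|G|/2$ nodes with probability at least $\theta/2$. Forcing that node to be kept only increases this probability. Hence
$$\mathbb P(|Q|\ge\theta|G|/2\mid q)\ge\theta/2-o(1).$$

Now thin the surviving nodes a second time, keeping each with probability $p_1$. The two rounds together keep each node with probability $pp_1\le p_1p_2$, except that the first round is conditioned on an event of probability $p\ge p_1$. Therefore
$$\mathbb E\Big[\frac{|Q|}{|G|}\,\kappa_{p_1}(Q)\,\Big|\,q\Big]\le\frac{\mathbb E\,\kappa_{p_1p_2}(G)}{p_1}=o(1).$$
By Markov's inequality, $\mathbb P(Q\in A\mid q)\ge\theta/2-o(1)$, uniformly for $p\in[p_1,p_2]$. It follows that
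$$\mathbb E\big[q\mathbf 1\{Q\in A\}\big]\ge(1-p_2)(p_2-p_1)\big(\theta/2-o(1)\big).$$

(iii) Let $A$ be the set of stars with at least $n^{1/5}$ nodes. The center of a star has half of its total degree, so a Barabási-Albert tree with $j\ge3$ nodes is a star with probability $2^{3-j}$. This gives the bound on $\eta_n$.

In the tree with $j$ nodes, let $d$ be the degree of the first node and let $d'$ be the number of nodes at distance two from it. The degrees of its neighbors sum to $d+d'$. The means $a_j=\mathbb Ed$ and $a_j'=\mathbb Ed'$ therefore satisfy $a_2=1$, $a_2'=0$, and
$$a_{j+1}=a_j\Big(1+\frac1{2j-2}\Big),\qquad\frac{a_{j+1}'}{a_{j+1}}=\frac{a_j'}{a_j}+\frac1{2j-1}.$$
Hence $a_j\ge c\sqrt j$ and $a_j'\le\frac12a_j\log j$. The variable $d-d'/\log j$ is at most $j$ and has mean at least $c\sqrt j$. So for $n\le j<2n$, with probability at least $cn^{-1/2}$, we have both $d\ge c\sqrt n$ and $d'\le d\log j$.

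On this event, put $p_0=2n^{1/5}/d$, so that $n^{-4/5}\le p_0=o(1)$. With probability at least $p_0/(2n)$, the query starts at the first node and has $p\in[p_0,2p_0]$. In that case, at least $n^{1/5}$ neighbors are kept with probability $1-o(1)$. The query reaches distance two with probability at most $p^2d'\le16n^{2/5}(\log j)/d=o(1)$. Thus
$$\mathbb E\big[q\mathbf 1\{Q\in A\}\big]\ge cn^{-1/2-1-4/5},$$
which exceeds $5n^{-3}$ for large $n$. ∎

*Proof of Proposition 5.3.* Take one label of valence three and a vocabulary containing only the single node. Give weight $\delta$ to nodes of degree two and weight $1$ to all others. For even $j\ge4$, let $A$ be the set of paths with $j$ nodes.

There are at most $12^j$ such paths with a root and ports, each of weight $\delta^{j-2}$. Some tree with $j$ nodes has no node of degree two, and hence has weight $1$. So $\mathcal D_s(A)\le12^j\delta^{j-2}$ for all $s$.

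When $n$ is large in terms of $j$, every node of the input is an end of a path with $j$ nodes. There are then at least $|G|/2$ such paths, each with $b\le j+2$. By (5), $\mathbb P(Q\in A)\ge4^{-j}/8$. Theorem 4.3(ii) with $s=1$ and exponent $\gamma$ would imply $4^{-j}/8\le C(12^j\delta^{j-2})^\gamma$ for all even $j\ge4$. This is false once $(12\delta)^\gamma<1/4$. ∎
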